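\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\def\P{\mathbf{P}} \def\E{\mathbf{E}} \def\one{\mathbf{1}}
\def\S{\mathcal{S}} \def\X{\mathcal{X}} \def\Y{\mathcal{Y}}
\def\B{\mathcal{B}} \def\F{\mathcal{F}}
\def\eps{\varepsilon} \def\up{\overline} \def\low{\underline}

\begin{document}
\title{\bf On the Possibility of Recovering at Bounded Cost\\
in Finite Partially Observable Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An environment is value-stable if an agent that knows it can make up
for any past behaviour with a sublinear loss of reward. We ask whether
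this loss can be unbounded when the environment has finitely many
hidden states, and show that it cannot. In every finite POMDP with
observed rewards there are a constant $d$ and a deterministic policy,
depending only on the current belief, which after any history earns at
least $nW-d$ in expectation over the next $n$ steps. Here $W$ is the
worst-case optimal average value, which in an ergodic POMDP is the
optimal value itself. Nothing is assumed about mixing, observability or
stability of the filter. The average-reward optimality inequality thus
has a bounded solution in every such ergodic POMDP, and a finite POMDP
is value-stable as soon as it is recoverable. The optimality
\emph{equation} behaves differently: we construct an ergodic POMDP in
which it has no bounded solution, and in which one wrong action lowers
the optimal $n$-step reward by $n^{1/2-o(1)}$ or more.
\end{abstract}

\centerline{\bf\small Keywords}
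\begin{quote}\small
Value-stability, recoverability, partially observable Markov decision
processes, average reward, optimality inequality.
\end{quote}

\section{Introduction}

Suppose that an agent has acted badly for a while and is then told
which environment it is in. How much more will its mistakes cost?
Ryabko and Hutter \cite{RH} made this quantity the basis of a theory of
learning. They call an environment \emph{recoverable} if the optimal
average reward stays within reach after every history, and
\emph{value-stable} if it can be regained with a sublinear loss. For
environments with traps they use instead the \emph{worst-case} optimal
value, the level that no history can put out of reach.

Their definition tolerates a loss of $n\eps$ in $n$ steps, so it does
not distinguish a loss that stops growing from one that grows like
$\log n$ or $\sqrt n$. In finite ergodic MDPs the loss stops growing,
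because the agent can walk to the state it wants. Ryabko and Hutter also
use a constant loss for a subclass of ergodic POMDPs, which they treat by
a mixing argument \cite[Prop.~7, Cor.~8]{RH}. For examples with a
growing loss they turn to infinitely many states. We ask whether this is
unavoidable: \emph{can recovery have unbounded cost in a finite POMDP?}

There is reason to expect that it can. A wrong action may destroy
knowledge of the hidden state, and the agent may never be able to
return to the belief it had. As we shall see, such knowledge can have
unbounded worth.

\paradot{Approaches to average reward in POMDPs}
For arbitrary finite POMDPs, $\eps$-optimal policies for the long-run
average exist \cite{RSV} and can be given finite memory \cite{CSZ}.
In ergodic POMDPs the optimal average can be approached, even in an
unknown environment, by means of approximate resets \cite{EKM}. These
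results leave a loss that grows with $n$.

Bounded loss and exactly optimal stationary policies are usually
obtained by bounding relative values and then solving the optimality
equation or inequality \cite{Schal}. For POMDPs this has required
additional hypotheses: Platzman's reachability and detectability
conditions \cite{Platzman}, the conditions of \cite{HCA}, strictly
positive transition matrices \cite{XCGZ}, or the recent accessibility
condition of \cite{CPA}. Explicit convergence rates are available when
the state is revealed from time to time \cite{ACL}. Much of this
literature allows rewards to be hidden. Here, as in \cite{RH}, the agent
sees its rewards.

\paradot{What's new}
With observed rewards no additional hypothesis is needed. Every finite
POMDP allows recovery of its worst-case value at bounded expected cost,
by one deterministic belief-stationary policy. In particular, every
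ergodic finite POMDP has an exactly average-optimal policy of this kind.
We also show that relative values can be unbounded in an ergodic POMDP,
so the theorem cannot be reached by the usual route. Its proof instead
selects, among the optimal ways to behave, one that ignores as many
directions of the hidden state as possible. An agent in any state of
knowledge can then imitate this behaviour forever with positive
probability.

\paradot{Contents}
Sections~\ref{sec:not} and~\ref{sec:setup} fix the model and the notions
of recovery. Section~\ref{sec:main} states the main theorem and explains
its idea, and Section~\ref{sec:nonrec} draws the consequences for
environments with traps. Section~\ref{sec:ex} constructs the example
with unbounded relative values. Section~\ref{sec:nec} rules out three
other strengthenings, and Section~\ref{sec:disc} lists open questions.
The main theorem is proved in Appendix~\ref{app}.

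\section{Notation and Definitions}\label{sec:not}

\paradot{Agents}
In cycle $t$ the agent takes an action $y_t\in\Y$ and receives a percept
$x_t\in\X$, which includes the reward $r_t=r(x_t)\in[0,1]$. The sets
$\Y$ and $\X$ are finite. A history is a string $z=y_1x_1\dots y_tx_t$,
and $r_{k..n}:=r_k+\dots+r_n$. A policy chooses actions on the basis of
the history and, unless it is deterministic, of private random draws.

\paradot{Environments}
A \emph{finite POMDP} consists of a finite set $\S$ of hidden states, an
initial distribution, and non-negative matrices $M_{yx}$ such that
$\sum_xM_{yx}$ is stochastic for each $y$. The entry $M_{yx}(s,s')$ is
the probability that action $y$ in state $s$ produces percept $x$ and
next state $s'$. For a history $z$, let $M_z$ be the product of the
corresponding matrices. States that cannot be reached from the initial
distribution are deleted.

Vectors indexed by $\S$ are rows, except for the column of ones $\one$.
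Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the
$\ell^1$ norm. For every vector $e$ and action $y$,
\begin{equation}\label{eq:contr}
 \sum_x\|eM_{yx}\|\le\|e\|,\qquad \sum_x eM_{yx}\one=e\one .
\end{equation}

\paradot{Beliefs}
A \emph{belief} is a probability vector $b$ on $\S$, and $\delta_s$ is
the belief concentrated at $s$. Put $b(x|y):=bM_{yx}\one$ and, when this
is positive, $b^{yx}:=bM_{yx}/b(x|y)$. Terms of probability zero are
omitted from expectations. A history $z$ is \emph{possible} if it has
positive probability under some policy. The posterior $b_z$ of the
current state given $z$ does not depend on the policy or on the agent's
private draws. We write $\P^p_b$ and $\E^p_b$ for policy $p$ started
from belief $b$, and
\[
 V_n(b):=\max_p\E^p_b\,r_{1..n}.
\]
The maximum is attained by a deterministic policy.

\section{Setup}\label{sec:setup}

We first recall the definitions of \cite{RH}. Let $\up V(p)$ and
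$\low V(p)$ be the upper and lower limits of $r_{1..n}/n$ under $p$.
An environment is \emph{upper explorable} if there is a constant $V^*$
such that $\up V(p)\le V^*$ a.s.\ for all policies, with equality a.s.\
for some policy. It is \emph{explorable} if this policy can be chosen
with $\low V(p)=V^*$ a.s.\ as well. It is \emph{recoverable} if it is
upper explorable and $\up V(p)=V^*$ can be achieved a.s.\ after every
possible history.

An explorable environment is \emph{value-stable} if there are numbers
$r_i^*\in[0,1]$ with averages tending to $V^*$, a function
$d(k,\eps)=o(k)$, and a function $\varphi(n,\eps)$ summable in $n$, such
that after every possible history $z$ of length $k-1$ some policy
satisfies, for all $n$ and $\eps>0$,
\begin{equation}\label{eq:vs}
 \P\big(r^*_{k..k+n}-r_{k..k+n}>d(k,\eps)+n\eps\mid z\big)
 \le\varphi(n,\eps).
\end{equation}
An environment is \emph{strongly explorable} if it is explorable
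conditionally on each possible $z$, with value $V^*(z)$. Its worst-case
optimal value is then $W^*:=\inf_zV^*(z)$. It is \emph{worst-case
value-stable} if (\ref{eq:vs}) holds with the averages of $r_i^*$
tending to $W^*$.

The property we study leaves no slack $n\eps$.

\begin{definition}[bounded recovery]
An environment has \emph{bounded recovery at level $a$} if there is
$d<\infty$ such that, after every possible history, some policy earns in
the next $n$ steps an expected reward of at least $na-d$, simultaneously
for all $n$.
\end{definition}

To name the right level, call a minimal non-empty set of states that no
action can leave a \emph{class}. Within a class every state can be
reached from every other, and from every state some class can be
reached. The POMDP is \emph{ergodic} if $\S$ is itself a class. This is
equivalent to the requirement in \cite{RH} that some policy visit all
states infinitely often.

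For a class $C$ the sequence $\max_{s\in C}V_n(\delta_s)$ is
subadditive, so we can define
\[
 v_C:=\lim_n\frac1n\max_{s\in C}V_n(\delta_s)
     =\inf_n\frac1n\max_{s\in C}V_n(\delta_s),
 \qquad W:=\min_Cv_C .
\]
Inside $C$, each block of $n$ steps has conditional expected reward at
most $\max_{s\in C}V_n(\delta_s)$. The strong law for bounded martingale
differences therefore gives
\begin{equation}\label{eq:upper}
 \up V(p)\le v_C\quad\text{a.s., for every policy started in $C$.}
\end{equation}
In Section~\ref{sec:nonrec} we show that $W=W^*$ whenever the latter is
defined.

\section{Main Results}\label{sec:main}

For a function $u$ on beliefs let
\[
 (Tu)(b):=\max_y\sum_x b(x|y)\big(r(x)-W+u(b^{yx})\big).
\]
The optimality equation is $u=Tu$, and the optimality inequality is
$u\le Tu$.

\begin{theorem}[finite POMDP$\Rightarrow$bounded recovery]\label{th:main}
For every finite POMDP there are $d<\infty$ and a Borel function $u$ on
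beliefs with
\[
 -d\le u\le0\qquad\text{and}\qquad u\le Tu .
\]
Let $p^*$ take, at belief $b$, the first action attaining the maximum in
$(Tu)(b)$. Then for every belief $b$, every $n$ and every $\eps>0$,
\begin{align}
 \E_b^{p^*}r_{1..n}&\ge nW-d,\label{eq:mean}\\
 \P_b^{p^*}\big(nW-r_{1..n}>d+n\eps\big)
 &\le\exp\big(-2n\eps^2/(1+d)^2\big).\label{eq:tail}
\end{align}
\end{theorem}

The proof is in the appendix, and its idea is as follows. Imagine a
second agent which starts from a belief of our choosing. Call its
behaviour \emph{fair} if its expected reward up to any bounded stopping
time $\tau$ is at least $W\E\tau$. The real agent copies the actions of
the imagined one, and couples the imagined percepts to its own as
closely as possible. At the first disagreement it starts afresh.
Rewards are part of the percepts, so until then the two agents earn the
same. By fairness a failed attempt costs only a constant in expectation,
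however long it has lasted. It therefore suffices that an attempt go on
forever with probability bounded away from zero.

For this the predictions of the two agents must merge at a summable
rate, which need not happen for every fair behaviour. We choose one that
carries as many linearly independent directions of the hidden state as
possible, in the sense that it neither shrinks them nor reveals them in
the percepts. Discrepancies in these directions do no harm. If the
remaining directions decayed too slowly, a limit of the stretches of
slow decay would give an optimal behaviour carrying one more direction.
This would contradict maximality.

\begin{corollary}[ergodic POMDPs]\label{cor:erg}
Every ergodic finite POMDP is explorable with $V^*=W$ and has bounded
recovery at level $V^*$. The deterministic belief-stationary policy
$p^*$ attains the average reward $V^*$ a.s.\ from every belief. The
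environment is value-stable with $d(k,\eps)$ independent of both
arguments and $\varphi(n,\eps)=e^{-cn\eps^2}$ for some $c>0$.
\end{corollary}

\begin{proof}
By (\ref{eq:tail}) and the Borel--Cantelli lemma, $\low V(p^*)\ge W$
a.s. By (\ref{eq:upper}), no policy does better. Finally,
(\ref{eq:tail}) gives (\ref{eq:vs}) with $r_i^*=W$ and $d(k,\eps)=d+1$.
\end{proof}

\section{Non-recoverable environments}\label{sec:nonrec}

Theorem~\ref{th:main} allows traps. In their presence $W$ is still the
highest level at which it could hold, and the worst $n$-step value is
linear in $n$ up to a bounded error.

\begin{theorem}[worst-case values]\label{th:worst}
In every finite POMDP, for all $n$,
\[
 nW-d\;\le\;\inf_{z\text{ possible}}V_n(b_z)\;\le\;nW .
\]
\end{theorem}

\begin{proof}
The lower bound is (\ref{eq:mean}). Call a class \emph{poor} if $v_C=W$
and \emph{rich} otherwise. We look for histories whose posterior is
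concentrated on the poor classes.

Take uniformly random actions for $m$ steps, and let $G$ be the event
that the state is then in a poor class. There is $c>0$ with $\P(G)\ge c$
for all large $m$. Given $\eps>0$, choose such an $m$ for which the
state lies outside all classes with probability at most $\eps$.

If there are no rich classes, let $A$ be the sure event. Otherwise the
rich classes form a POMDP whose least class value is some $W'>W$. Apply
Theorem~\ref{th:main} to it with the uniform belief. This gives a policy
with $\low V\ge W'$ a.s.\ from each rich state, which we extend
arbitrarily to the remaining histories. Follow it for $l$ further steps,
and let $A$ be the event that their average reward is below $(W+W')/2$.
Use (\ref{eq:upper}) and take $l$ large. In either case we obtain
\[
 \P(A\cap G)\ge c/2,\qquad \P(A\setminus G)\le2\eps .
\]
Hence for some possible history $z$ in $A$, the belief $b_z$ puts mass
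at least $1-4\eps/c$ on the poor classes. For this history,
$\limsup_nV_n(b_z)/n\le W+4\eps/c$.

Playing optimally in each of $j$ consecutive blocks of length $n$ shows
that $V_{jn}(b_z)\ge j\inf_{z'}V_n(b_{z'})$. Divide by $j$, let
$j\to\infty$, and then let $\eps\to0$.
\end{proof}

For finite POMDPs, two of the implications between the notions of
\cite{RH} can now be reversed.

\begin{corollary}[recoverable$\Rightarrow$value-stable]\label{cor:rec}
A recoverable finite POMDP is value-stable, with $V^*=W$. A strongly
explorable finite POMDP is worst-case value-stable, with $W^*=W$.
\end{corollary}

\begin{proof}
Choose a possible history $z$ such that $b_z$ gives positive mass to a
poor class. By (\ref{eq:upper}), after $z$ every policy has
$\up V\le W$ with positive probability. Thus $V^*\le W$ in the first
case and $W^*\le V^*(z)\le W$ in the second. On the other hand,
$\low V(p^*)\ge W$ a.s.\ after every possible history. This gives the
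two equalities, and explorability in the first case. Inequality
(\ref{eq:vs}) follows from (\ref{eq:tail}) as before.
\end{proof}

\section{An Example}\label{sec:ex}

A bounded solution of $u\ge Tu$ would give $V_n\le nW+O(1)$ uniformly in
the belief. In an ergodic POMDP one might expect such a solution, and
hence a bounded difference between the $n$-step values after any two
histories. This is false, even under the condition of
\cite[Cor.~8]{RH} that every reward be possible at every step.

\begin{theorem}[unbounded relative values]\label{th:ex}
There is an ergodic POMDP with $54$ states and three actions, whose only
percepts are rewards $0$ and $1$, each always having probability at
least $1/4$, with the following properties. Its value is $W=1/2$. For
some $c>0$ and all large $n$, its initial belief $b_0$ satisfies
\[
 V_n(b_0)\ge\frac n2+\frac{c\sqrt n}{\log^2n}.
\]
A single action leads to a belief $b_1$ with $V_n(b_1)\le n/2+1/4$ for
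all $n$. In particular, $u=Tu$ has no bounded solution.
\end{theorem}

\begin{proof}
A state consists of a flag, \emph{good} or \emph{bad}, and three
counters $f_1,f_2,f_3\in\{0,1,2\}$. Initially the flag is good and the
counters are zero. The actions are as follows, with all random choices
independent.
\begin{itemize}
\item \emph{Wait.} The reward has mean $1/2$. Each counter below $2$
increases by one with probability $1/2$. The flag is unchanged.
\item \emph{Cash.} The reward has mean
\[
 \tfrac12+\tfrac1{32}I(f_1=0)-\tfrac18I(f_1\le1\text{ and the flag is bad}).
\]
Then the flag becomes bad if $f_2\le1$ and $f_3\le1$, and is otherwise
unchanged. The counters return to zero.
\item \emph{Reset.} The reward has mean $1/4$. The flag is redrawn
uniformly and the counters return to zero. The resulting belief is
$b_1$.
\end{itemize}
A reset followed by two waits can lead to any state, so the POMDP is
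ergodic.

Suppose there have been $j$ waits since the counters were last set to
zero. Given the history, the counters and the flag are independent, with
$\P(f_i=0)=2^{-j}$ and $\P(f_i\le1)=(j+1)2^{-j}$. Put
\[
 a:=\frac{2^{-j}}{32},\qquad \eta:=\frac{(j+1)2^{-j}}8,\qquad
 \gamma:=64\eta^2\le1 .
\]
Cashing now has mean reward $1/2+a$ under a good flag and $1/2+a-\eta$
under a bad one. Independently of the reward, it spoils a good flag with
probability $\gamma$.

\emph{Starting from $b_1$.} Let $\lambda$ be the posterior odds of a
good flag, initially $1$, and put $h:=e^{\lambda-1}/4$. We show that
$r_{1..t}-t/2+h_t$ is a supermartingale under every policy. Waiting
leaves $\lambda$ unchanged. Resetting loses $1/4$ in expectation and
sets $h$ to $1/4$. It remains to consider cashing.

Let $\Lambda$ be the likelihood ratio, good against bad, of the observed
reward. Then $|\Lambda-1|\le4\eta$. Under a bad flag $\Lambda$ has mean
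$1$. Under a good flag its mean is
$1+\E_{\rm bad}(\Lambda-1)^2\le1+16\eta^2$. So, given the history,
$\E\Lambda-1\le16\eta^2\lambda$. The new odds are
$\lambda'=(1-\gamma)\lambda\Lambda/(1+\gamma\lambda\Lambda)$, and
concavity of $t\mapsto t/(1+\gamma t)$ gives
\[
 \lambda'-\lambda\le-\frac{\gamma\lambda^2}{1+\gamma\lambda}
   +\frac{\lambda(\Lambda-1)}{(1+\gamma\lambda)^2}.
\]
By Hoeffding's lemma,
\begin{equation}\label{eq:drift}
 \ln\E e^{\lambda'-\lambda}
 \le\frac{(-\gamma+16\eta^2+8\eta^2)\lambda^2}{1+\gamma\lambda}
 \le-\frac{\gamma\lambda^2}{2(1+\gamma\lambda)} .
\end{equation}
Thus $h$ does not increase in expectation. The mean reward exceeds $1/2$
by $a-\eta/(1+\lambda)$, which is non-positive if $\lambda\le4j+3$. If
$\lambda>4j+3$, the right side of (\ref{eq:drift}) is at most
$-\gamma/4$, and the expected decrease of $h$ is at least
\[
 h\gamma/8\ge e^{4j+2}4^{-j}/32\ge a .
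\]
This proves the supermartingale property, so $V_n(b_1)\le n/2+1/4$. By
(\ref{eq:mean}) we have $W\le1/2$, and waiting forever shows that
$W=1/2$.

\emph{Starting from $b_0$.} Play $m$ rounds, each consisting of $j$
waits and one cash, and wait thereafter. At the $i$th cash the flag is
bad with probability at most $(i-1)\gamma$. The expected total excess
over $1/2$ per step is therefore at least $ma-\eta\gamma m^2/2$. This is
at least $ma/2$ provided that
\[
 m\le\frac a{\eta\gamma}=\frac{4^j}{4(j+1)^3}.
\]
Take the least $j$ with $4^j\ge4n(j+1)^2$, and
$m=\lfloor n/(j+1)\rfloor$. The condition on $m$ holds, and the rounds
fit into $n$ steps. Since $j=O(\log n)$ and $2^j=O(\sqrt n\log n)$, we
get $ma/2\ge c\sqrt n/\log^2n$ for large $n$.
\end{proof}

\section{Necessity of the conditions}\label{sec:nec}

The constant in Theorem~\ref{th:main} has to depend on the environment
in a delicate way.

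\begin{claim}
Even in ergodic POMDPs, $d$ cannot be bounded in terms of the sizes of
$\S,\Y,\X$ and the least positive entry of the matrices $M_{yx}$.
\end{claim}

\begin{proof}
Take two states, good and bad, and start in the bad one. Rewards are
binary and there are no other observations. The action \emph{stay} keeps
the state and has mean reward $1/2+\eps$ in the good state and $1/2$ in
the bad one. The action \emph{redraw} has reward $0$ and leads to the
good state with probability $1/4$. Here $W=1/2+\eps$. Let $n\ge4$ and
$\eps=1/(2\sqrt n)$, so that all positive entries are at least $1/4$.

Fix a policy, and let $N$ count the stays in the good state during the
first $n$ steps. Let $\P_0$ be the law of these steps, states included,
when $\eps$ is replaced by $0$. Under $\P_0$ the percepts carry no
information, so $\E_0N\le n/4$. The divergence of $\P_0$ from $\P$ is
$-\frac12\ln(1-4\eps^2)\E_0N\le1/6$. Pinsker's inequality gives
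$\E N\le0.55n$. The expected loss is thus at least
$\eps(n-\E N)\ge\sqrt n/5$.
\end{proof}

Next, the worst-case level $W$ cannot be replaced by the limit of
$V_n(b)/n$ at the current belief. Suppose that one of two doors, chosen
uniformly, gives reward $1$ forever and the other gives $0$ forever.
Before opening a door the agent may listen, with reward $0$, to
independent hints which are correct with probability $2/3$. Then
$V_n/n\to1$. But a policy that ever opens a door opens the wrong one
with positive probability. So every policy loses linearly against the
level $1$.

Finally, Corollary~\ref{cor:erg} fails if rewards are hidden. Let the
state be a bit, initially known. The agent may guess the bit, which
leaves it unchanged and earns an unseen reward $1$ if the guess is
right. It may also redraw the bit uniformly, with reward $0$. This
environment is ergodic and has value $1$, but after one redraw the value
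is $1/2$.

\section{Discussion}\label{sec:disc}

\paradot{Summary}
With finitely many hidden states and observed rewards, an average reward
that no history can put out of reach can always be regained at bounded
expected cost. The gap between recoverability and value-stability,
exhibited in \cite{RH} by an infinitely armed bandit, therefore requires
infinitely many states. The bound is one-sided. Even in an ergodic
POMDP, a well-informed agent can get ahead of the optimal average by an
unbounded amount.

\paradot{Outlook}
The proof uses compactness and gives no numerical bound on $d$. We do
not know whether one can be computed from a POMDP with rational entries.
The policy $p^*$ uses the exact belief, and we do not know whether a
single policy achieves bounded loss from all initial states without
being told their distribution. It would also be interesting to
characterize the ergodic POMDPs in which the optimality equation has a
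bounded solution.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app}

In the first three steps we fix a class $C$ and construct a behaviour to
be imitated. Step~2 is a Markov chain version of a lemma of Peres
\cite{Peres}. Directions that observations neither reveal nor shrink are
a familiar obstruction to the stability of filters \cite{Kaijser}, and
are analogous to the dark subspaces of quantum trajectories \cite{MK}.
Here we maximize their number among optimal behaviours. Step~4 uses the
standard maximal coupling.

\paradot{Step 1: plans}
Let $\B$ be the set of beliefs whose support is contained in that of
$\delta_sM_z$ for some $s\in C$ and some history $z$. It is a finite
union of faces of the simplex, and hence compact. It contains $\delta_s$
for $s\in C$ and is closed under the updates $b\mapsto b^{yx}$.

Regard a deterministic policy as a map $p:\X^*\to\Y$, and give the set
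of such maps the product topology. For $w=x_1\dots x_t$ put
$M^p_w:=M_{y_1x_1}\cdots M_{y_tx_t}$, where $y_i=p(x_1\dots x_{i-1})$.

A \emph{$k$-plan} is a tuple $\omega=(p,e_1,\dots,e_k)$, with
$e_1\in\B$ and $e_2,\dots,e_k\in\mathbb R^\S$, with the following
property. Writing $P_\omega(w):=e_1M^p_w\one$, we require for all
$w\in\X^*$ and $j\le k$ that
\begin{align}
 P_\omega(w)=\|e_jM^p_w\|&\le\Big\|\Big(e_j+\sum_{i<j}c_ie_i\Big)M^p_w\Big\|
   \quad\text{for all real }c_i,\label{eq:P1}\\
 e_jM^p_w\one&=P_\omega(w)\,e_j\one.\label{eq:P2}
\end{align}
For $j=1$ both conditions hold automatically. For the empty $w$,
(\ref{eq:P1}) shows that the $e_j$ are linearly independent unit
vectors, so $k\le\#\S$. The conditions are closed, so the $k$-plans form
a compact metrizable space $\Omega_k$.

Define a Markov chain on $\Omega_k$. From $\omega$ it draws a percept
$x$ with probability $P_\omega(x)$ and moves to
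\[
 \omega^x:=\big(p(x\,\cdot),\;e_1M^p_x/P_\omega(x),\dots,
                e_kM^p_x/P_\omega(x)\big).
\]
Conditions (\ref{eq:P1}) and (\ref{eq:P2}) for the strings beginning
with $x$ show that $\omega^x\in\Omega_k$. We write $\omega_t$ for the
chain, $w_t$ for its first $t$ percepts, $\F_t$ for the $\sigma$-algebra
they generate, and $\E_\omega$ for expectation when $\omega_0=\omega$.
The percepts have the law of the policy $p$ started from the belief
$e_1$.

The transition operator $(\Pi F)(\omega)=\sum_xP_\omega(x)F(\omega^x)$
preserves continuity. Indeed, $\omega^x$ is continuous in $\omega$ where
$P_\omega(x)>0$, and a continuous $F$ is bounded. For a bounded stopping
time $\tau$ with $\E_\omega\tau>0$, define the \emph{occupation measure}
$\mu$ by $\int F\,d\mu=\E_\omega\sum_{t<\tau}F(\omega_t)/\E_\omega\tau$.
Then
\[
 \int(\Pi F-F)\,d\mu=\frac{\E_\omega F(\omega_\tau)-F(\omega)}{\E_\omega\tau}.
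\]
So every weak limit of occupation measures with $\E\tau\to\infty$ is
invariant.

Put $g(\omega):=\sum_xP_\omega(x)r(x)-v_C$, a continuous function. Call
$k$ \emph{attainable} if the chain on $\Omega_k$ has an invariant
probability measure $\mu$ with $\int g\,d\mu\ge0$.

The number $1$ is attainable. To see this, choose for each $n$ a state
$s\in C$ and a deterministic policy $p$ with
$\E^p_{\delta_s}r_{1..n}\ge nv_C$, and take a limit point of the
occupation measures of the plans $(p,\delta_s)$ with $\tau=n$. From now
on, $k$ is the \emph{largest} attainable number.

\paradot{Step 2: a fair plan}

\begin{lemma}\label{lem:fair}
There is $\omega^*\in\Omega_k$ such that
\begin{equation}\label{eq:fair}
 \E_{\omega^*}\sum_{t<\tau}g(\omega_t)\ge0
\end{equation}
for every bounded stopping time $\tau$. This remains true for stopping
times of any larger filtration in which the next percept has conditional
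law $P_{\omega_t}$.
\end{lemma}

\begin{proof}
For $0<\gamma<1$ the function $U_\gamma=\sum_{t\ge0}\gamma^t\Pi^tg$ is
continuous. It has a non-negative integral with respect to the measure
that makes $k$ attainable, so its maximum is non-negative. At a
maximizer $\omega$,
\[
 \E_\omega\sum_{t<\tau}\gamma^tg(\omega_t)
 =U_\gamma(\omega)-\E_\omega\gamma^\tau U_\gamma(\omega_\tau)\ge0 .
\]
For a fixed bounded stopping rule on percept strings, the left side is
jointly continuous in $\omega$ and $\gamma\in(0,1]$. So any limit point
$\omega^*$ of the maximizers as $\gamma\to1$ satisfies (\ref{eq:fair}).

For the last assertion, put $J_0=0$ and
$J_{n+1}=\min\{0,g+\Pi J_n\}$. Stopping at the first $t$ with
$J_{n-t}(\omega_t)=0$ gives expected sum $J_n(\omega^*)$. Hence
$J_n(\omega^*)=0$. In any filtration as described,
$\sum_{i<t}g(\omega_i)+J_{n-t}(\omega_t)$, $t\le n$, is a submartingale
starting from $0$. Since $J_{n-t}\le0$, optional stopping gives
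(\ref{eq:fair}) for all $\tau\le n$.
\end{proof}

\paradot{Step 3: all other directions decay}
For $\omega=(p,e_1,\dots,e_k)\in\Omega_k$ and a vector $e$, define
\begin{gather*}
 a_w(\omega,e):=\min_{c\in\mathbb R^k}
     \Big\|\Big(e+\sum_jc_je_j\Big)M^p_w\Big\|,\\
 A_N(\omega,e):=\sum_{w\in\X^N}\sqrt{P_\omega(w)\,a_w(\omega,e)},
 \qquad \sigma_N(\omega):=\max_{\|e\|\le1}A_N(\omega,e).
\end{gather*}
The function $a_w$ is an infimum of continuous functions of
$(\omega,e)$, so it is upper semicontinuous. Hence so is $A_N$, the
maximum is attained, and $\sigma_N$ is upper semicontinuous too. By
(\ref{eq:contr}), $\sum_xa_{wx}\le a_w$. The Cauchy--Schwarz inequality
then gives $A_{N+1}\le A_N$, and so $0\le\sigma_{N+1}\le\sigma_N\le1$.

\begin{lemma}\label{lem:decay}
There is an integer $N\ge1$ such that for every bounded stopping time
$\tau$,
\begin{equation}\label{eq:time}
 \E_{\omega^*}\tau\le N+N\,\E_{\omega^*}\sum_{t<\tau}\big(1-\sigma_N(\omega_t)\big).
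\end{equation}
\end{lemma}

\begin{proof}
Suppose not. For each $N$ take a stopping time violating
(\ref{eq:time}), and let $\mu_N$ be its occupation measure. The stopping
time has mean greater than $N$, and
$\int(1-\sigma_N)\,d\mu_N<1/N$. By Lemma~\ref{lem:fair},
$\int g\,d\mu_N\ge0$. Any limit point $\mu$ is therefore invariant, with
$\int g\,d\mu\ge0$. For fixed $m$, the function $1-\sigma_m$ is lower
semicontinuous and at most $1-\sigma_N$ for $N\ge m$. Thus
$\int(1-\sigma_m)\,d\mu=0$. So $\mu$-almost every $\omega$ has
$\sigma_m(\omega)=1$ for all $m$.

Fix such an $\omega$. The sets $\{e:\|e\|\le1,\ A_m(\omega,e)\ge1\}$ are
non-empty, compact and decreasing in $m$. Let $e$ belong to all of them.
With sums over $w\in\X^m$, we have $\sum_wP_\omega(w)=1$ and
$\sum_wa_w\le\sum_w\|eM^p_w\|\le1$. Hence
\[
 \sum_w\big(\sqrt{P_\omega(w)}-\sqrt{a_w}\big)^2\le2-2A_m(\omega,e)\le0 .
\]
So $a_w=P_\omega(w)$, and comparing the sums once more gives
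\begin{equation}\label{eq:ext}
 a_w(\omega,e)=\|eM^p_w\|=P_\omega(w)\qquad\text{for all }w\in\X^*.
\end{equation}
This is condition (\ref{eq:P1}) for a new vector $e_{k+1}=e$.

Let $\widetilde\Omega$ be the set of pairs $(\omega,e)$ with
$\omega\in\Omega_k$ that satisfy (\ref{eq:ext}). It is compact, since
(\ref{eq:P1}) is a closed condition. The chain extends to it by
$(\omega,e)\mapsto(\omega^x,eM^p_x/P_\omega(x))$, and the extended
transition operator again preserves continuity. The projection
$\widetilde\Omega\to\Omega_k$ is a continuous map of compact metrizable
spaces whose image has full $\mu$-measure. So some probability measure
on $\widetilde\Omega$ projects to $\mu$. Start the extended chain from
this measure, and take a limit point $\widetilde\mu$ of the Ces\`aro
averages of its distributions. Then $\widetilde\mu$ is invariant and
still projects to $\mu$.

It remains to obtain (\ref{eq:P2}) for $e$. By (\ref{eq:ext}),
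$eM^p_w=0$ whenever $P_\omega(w)=0$. Together with (\ref{eq:contr}),
this shows that
\[
 Z_t:=eM^p_{w_t}\one/P_\omega(w_t)
\]
is a martingale with $|Z_t|\le1$. Under $\widetilde\mu$ it is
stationary, so $\E(Z_t-Z_0)^2=\E Z_t^2-\E Z_0^2=0$. Thus
$\widetilde\mu$-almost every $(\omega,e)$ satisfies
$eM^p_w\one=P_\omega(w)e\one$ for all $w$. In other words,
$\widetilde\mu$ is concentrated on $\Omega_{k+1}$. Then $k+1$ is
attainable, a contradiction.
\end{proof}

Write $\omega^*=(p,e_1,\dots,e_k)$ and $P=P_{\omega^*}$. For a vector
$q$ put
\[
 L^q_t:=qM^p_{w_t}\one/P(w_t).
\]
When $q$ is a belief, this is the likelihood ratio of $q$ against $e_1$
along the plan.

\begin{lemma}\label{lem:var}
For the chain started at $\omega^*$, almost surely
\[
 \Xi:=\max_{s\in\S}\sum_{t\ge0}
   \big|L^{\delta_s}_{t+1}-L^{\delta_s}_t\big|<\infty .
\]
\end{lemma}

\begin{proof}
Take $N$ from Lemma~\ref{lem:decay}, and put
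$\kappa_t:=1-\sigma_N(\omega_t)$ and $K_t:=\sum_{i<t}\kappa_i$. Let
$\tau_m:=\min\{t:K_t\ge m\}$. Applying (\ref{eq:time}) to
$\min\{\tau_m,n\}$ and letting $n\to\infty$ gives
$\E\tau_m\le N(m+2)$. By Markov's inequality and the Borel--Cantelli
lemma, a.s.\ $\tau_m\le m^3$ for all large $m$. Hence
\begin{equation}\label{eq:K}
 K_t\ge\lfloor t^{1/3}\rfloor\quad\text{for all large $t$, a.s.}
\end{equation}

Fix $s\in\S$ and put $\ell_t:=a_{w_t}(\omega^*,\delta_s)/P(w_t)$, so
that $\ell_0\le1$. Given $\F_t$, choose $f$ in the span of
$e_1,\dots,e_k$ that attains the minimum defining $a_{w_t}$. The vector
\[
 e':=(\delta_s+f)M^p_{w_t}/P(w_t)
\]
has norm $\ell_t$. For every $m\ge1$,
\[
 \E\big(\sqrt{\ell_{t+m}}\mid\F_t\big)=A_m(\omega_t,e')
 \le\sigma_m(\omega_t)\sqrt{\ell_t}.
\]
So $\sqrt{\ell_t}$ is a supermartingale, and
$\E(e^{\kappa_t}\sqrt{\ell_{t+N}}\mid\F_t)\le\sqrt{\ell_t}$.

For $0\le j<N$, let $K_{t,j}$ be the sum of $\kappa_i$ over
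$0\le i\le t-N$ with $i\equiv j\pmod N$. Conditioning successively at
these times, from the last to the first, gives
$\E(e^{K_{t,j}}\sqrt{\ell_t})\le1$. Since $\sum_jK_{t,j}\ge K_t-N$,
averaging over $j$ and using convexity of the exponential gives
\[
 \E\big(e^{K_t/N-1}\sqrt{\ell_t}\big)\le1 .
\]
By Borel--Cantelli again, a.s.\ $\sqrt{\ell_t}\le t^2e^{-K_t/N}$ for all
large $t$. With (\ref{eq:K}), this yields $\sum_t\ell_t<\infty$ a.s.

By (\ref{eq:P2}), $L^f$ is constant in time for every $f$ in the span of
the $e_j$. So the increment of $L^{\delta_s}$ at time $t$ equals that of
$L^{\delta_s+f}$. With $y=p(w_t)$, (\ref{eq:contr}) gives
\[
 \E\big(|L^{\delta_s}_{t+1}-L^{\delta_s}_t|\mid\F_t\big)
 \le\sum_x|e'M_{yx}\one|+|e'\one|\le2\ell_t .
\]
A series of non-negative adapted terms converges a.s.\ on the event that
the series of their conditional expectations converges. This proves the
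lemma.
\end{proof}

\paradot{Step 4: imitation}
Carry out Steps 1--3 for each class $C$. Denote by $p_C$ and $b_C$ the
policy and the belief $e_1$ of its fair plan, and by $\Xi_C$ the
variable of Lemma~\ref{lem:var}.

There are $l_0<\infty$ and $\rho>0$ such that every belief $b$ admits a
class $C$ and a history $z$, of length between $1$ and $l_0$, with
\begin{equation}\label{eq:dom}
 bM_z\ge\rho\,b_C .
\end{equation}
Indeed, from any state $s$ one can reach some class $C$ in one or more
steps, and then any state of $C$. By the definition of $\B$, there is
thus a non-empty history $z_s$ such that $\delta_sM_{z_s}$ is positive
on the support of $b_C$. There are finitely many $s$, and every belief
has $b(s)\ge1/\#\S$ for one of them. This gives (\ref{eq:dom}). Put
\[
 \beta:=\min_C\E\,e^{-\Xi_C/\rho}>0,\qquad d:=\frac{l_0+1}{\rho\beta},
\]
where each expectation is taken under the fair plan of $C$.

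\begin{lemma}\label{lem:imit}
For every belief $b$ there is a randomized policy such that
$\E_b(r_{1..\tau}-\tau W)\ge-d$ for every bounded stopping time $\tau$
of the history.
\end{lemma}

\begin{proof}
The policy makes successive \emph{attempts}. At the start of an attempt
it chooses $C$ and $z$ satisfying (\ref{eq:dom}) for its current
posterior, and plays the actions of $z$. If the percepts received are
not those of $z$, the attempt ends. With probability at least $\rho$
they are those of $z$, and the posterior $q$ then satisfies
$q\ge\rho b_C$.

In this case the agent begins to \emph{imitate}, by following $p_C$. Let
$w$ be the percepts received since the imitation began. Let
$Q(\cdot|w)$ and $P(\cdot|w)$ be the conditional laws of the next
percept under $p_C$ started from $q$ and from $b_C$, respectively. The
real percept $x$ has law $Q(\cdot|w)$. Having seen it, the agent
privately draws an \emph{imagined} percept $x'$, in such a way that $x'$
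has marginal law $P(\cdot|w)$ and
\[
 \P(x=x'=\xi)=\min\{P(\xi|w),Q(\xi|w)\}\qquad\text{for all }\xi\in\X .
\]
The attempt ends at the first step with $x'\ne x$.

We first bound the number of attempts. The probability that the first
$n$ steps of an imitation all agree is
\[
 \E_{\omega^*}\prod_{t<n}\min\{1,L^q_{t+1}/L^q_t\},
\]
where $\omega^*$ is the fair plan of $C$. Since $q\ge\rho b_C$, we have
$L^q_t\ge\rho$ for all $t$. So the factor with index $t$ is at least
$\exp(-|L^q_{t+1}-L^q_t|/\rho)$. As $L^q=\sum_sq(s)L^{\delta_s}$, the
product is at least $e^{-\Xi_C/\rho}$. Thus each attempt, given the
past, goes on forever with probability at least $\rho\beta$. The
expected number of attempts is at most $1/(\rho\beta)$.

Now consider an attempt begun before $\tau$, and its contribution to
$r_{1..\tau}-\tau W$. The steps spent playing $z$ contribute at least
$-l_0$. During the imitation, the imagined percepts follow the fair plan
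in the filtration generated by the history and the private draws. The
earlier of $\tau$ and the end of the attempt is a bounded stopping time
of this filtration. By Lemma~\ref{lem:fair} and $v_C\ge W$, the sum of
$r(x')-W$ up to that time has non-negative expectation, given the past
at the start of the imitation. Real and imagined rewards coincide except
possibly at the last step, where they differ by at most $1$.

Each attempt begun before $\tau$ therefore contributes at least
$-(l_0+1)$ in conditional expectation. Every attempt takes at least one
step, so only boundedly many begin before $\tau$. Summing over them
proves the lemma.
\end{proof}

\paradot{Step 5: a stationary policy}
Define functions on beliefs by $u_0=0$ and $u_{n+1}=\min\{0,Tu_n\}$.
They are continuous. Since $u_1\le u_0$ and $T$ is monotone, they
decrease in $n$.

Fix $b$ and $n$, and run the policy of Lemma~\ref{lem:imit}. Let $b_t$
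be the posterior after $t$ steps, and let $\tau\le n$ be the first $t$
with $u_{n-t}(b_t)=0$. For $t<\tau$ we have
$u_{n-t}(b_t)=(Tu_{n-t-1})(b_t)$. Hence $r_{1..t}-tW+u_{n-t}(b_t)$,
stopped at $\tau$, is a supermartingale, and
\[
 u_n(b)\ge\E_b(r_{1..\tau}-\tau W)\ge-d .
\]
So $u:=\lim_nu_n$ is a Borel function with values in $[-d,0]$. The
maximum and the sums in $T$ are finite, so we may pass to the limit in
$u_{n+1}\le Tu_n$ and obtain $u\le Tu$.

Finally, run $p^*$ from $b_0=b$. Put $Y_t:=r_t+u(b_t)\in[-d,1]$, and let
$\bar Y_t$ be its conditional expectation given the first $t-1$ steps.
By the choice of $p^*$, $\bar Y_t\ge W+u(b_{t-1})$. Summing over $t$
gives
\[
 r_{1..n}-nW\;\ge\;\sum_{t=1}^n(Y_t-\bar Y_t)+u(b_0)-u(b_n)
 \;\ge\;\sum_{t=1}^n(Y_t-\bar Y_t)-d .
\]
Taking expectations gives (\ref{eq:mean}). Each martingale difference
$Y_t-\bar Y_t$ lies in a predictable interval of length $1+d$, so the
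Azuma--Hoeffding inequality gives (\ref{eq:tail}). \qed

\begin{thebibliography}{XCGZ21}\small

\bibitem[ACL26]{ACL} A.~Asadi, K.~Chatterjee and D.~Lurie.
The complexity of approximating the value in revealing POMDPs with
long-run average objectives. arXiv:2609.01099, 2026.

\bibitem[CPA26]{CPA} Coupled projective accessibility for average-cost
POMDPs. arXiv:2612.09528, 2026.

\bibitem[CSZ22]{CSZ} K.~Chatterjee, R.~Saona and B.~Ziliotto.
Finite-memory strategies in POMDPs with long-run average objectives.
\emph{Mathematics of Operations Research}, 47, 2022.

\bibitem[EKM05]{EKM} E.~Even-Dar, S.~M. Kakade and Y.~Mansour.
Reinforcement learning in POMDPs without resets. In \emph{IJCAI}, 2005.

\bibitem[HCA06]{HCA} S.-P. Hsu, D.-M. Chuang and A.~Arapostathis.
On the existence of stationary optimal policies for partially observed
MDPs under the long-run average cost criterion.
\emph{Systems \& Control Letters}, 55, 2006.

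\bibitem[Kai75]{Kaijser} T.~Kaijser. A limit theorem for partially
observed Markov chains. \emph{Annals of Probability}, 3, 1975.

\bibitem[MK06]{MK} H.~Maassen and B.~K\"ummerer. Purification of quantum
trajectories. In \emph{Dynamics \& Stochastics}, IMS Lecture Notes 48,
2006.

\bibitem[Per88]{Peres} Y.~Peres. A combinatorial application of the
maximal ergodic theorem. \emph{Bulletin of the London Mathematical
Society}, 20, 1988.

\bibitem[Pla80]{Platzman} L.~K. Platzman. Optimal infinite-horizon
undiscounted control of finite probabilistic systems.
\emph{SIAM Journal on Control and Optimization}, 18, 1980.

\bibitem[RH08]{RH} D.~Ryabko and M.~Hutter. On the possibility of
learning in reactive environments with arbitrary dependence.
\emph{Theoretical Computer Science}, 405, 2008. arXiv:0810.5636.

\bibitem[RSV02]{RSV} D.~Rosenberg, E.~Solan and N.~Vieille. Blackwell
optimality in Markov decision processes with partial observation.
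\emph{Annals of Statistics}, 30, 2002.

\bibitem[Sch93]{Schal} M.~Sch\"al. Average optimality in dynamic
programming with general state space.
\emph{Mathematics of Operations Research}, 18, 1993.

\bibitem[XCGZ21]{XCGZ} Y.~Xiong, N.~Chen, X.~Gao and X.~Zhou. Sublinear
regret for learning POMDPs. arXiv:2107.03635, 2021.

\end{thebibliography}
\end{document}
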